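\documentclass[10pt,final,leqno]{siamltex}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb R}}
\def\M{{\mathcal M}}
\def\D{{\mathcal D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp limits of sparsity for parabolic tracking problems with measure-valued controls in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how sparse in time the optimal control of the heat equation can be when the control space is $\M(\bar I_c;L^2(\omega))$, the control domain $\omega$ is polyhedral, and the state is tracked on the whole space-time cylinder. Gong and Liang proposed this problem as a generalization of impulse control. We show that the optimal control has no impulse in the open interval $I_c$ if the target is continuous in time, and is absolutely continuous there if the target is. Now let $\omega\ne\Omega$, and consider targets that are continuous in time on $\omega$ but only of class $L^p(I;L^r)$ outside $\omega$, where $2\le p,r\le\infty$. Impulses in $I_c$ are excluded for all such targets if and only if $2/p+1/r\le1$. If the inequality is strict and the target is $\frac12$-H\"older in time on $\omega$, the control charges no subset of $I_c$ of Hausdorff dimension less than $(1-2/p-1/r)/(2-2/p)$. Examples with targets that vanish on $\omega$ show that this number cannot be increased. Finally, for $H^1$-in-time targets whose optimal control charges $I_c$, the cost gap of controls with $N$ impulses has the exact order $N^{-2}$. If moreover there is no terminal cost, the remaining data are regular and the time steps are uniform, the Petrov--Galerkin optimal controls are active at a fixed fraction of all time nodes.
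\end{abstract}

\section{Introduction}
Throughout, $\Omega\subset\R^d$ ($d=2,3$) is a convex polyhedron, $\omega\subset\Omega$ is a Lipschitz polyhedral subdomain, $I:=(0,T)$, and $I_c:=(t_1,t_2)$ with $0<t_1<t_2<T$. We are concerned with the problem
\begin{equation}\label{P}
\min_{q\in\M(\bar I_c;L^2(\omega))}J(q):=\frac12\|u_q-u_d\|^2_{L^2(I;L^2(\Omega))}+\frac\beta2\|u_q(T)-u_T\|^2_{L^2(\Omega)}+\alpha\|q\|_{\M},
\end{equation}
where $\|q\|_\M$ is the total variation of the $L^2(\omega)$-valued measure $q$, and $u=u_q$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
\partial_tu-\Delta u&=f+\chi_\omega q&&\mbox{in }\Omega\times I,\\
u&=0&&\mbox{on }\partial\Omega\times I,\\
u(0)&=u_0&&\mbox{in }\Omega.
\end{aligned}\right.
\end{equation}
The data are $\alpha>0$, $\beta\ge0$, $f,u_d\in L^2(I;L^2(\Omega))$ and $u_0,u_T\in L^2(\Omega)$.

Measure norms are used in parabolic control to obtain controls with small support. Sparsity in space was studied in \cite{CCK,KPV}, and sparsity in space and time in \cite{CK,HHS}. Problem \eqref{P} was analyzed by Gong and Liang \cite{GL}, with the aim of optimizing both the instants and the strengths of an impulse control $\sum_iq_i\delta_{s_i}$. They proved that the optimal control $\bar q$ is supported in the set of times at which the adjoint state has $L^2(\omega)$-norm $\alpha$, and observed that $\bar q$ is an impulse control whenever this set is finite. They also discretized the problem by the Petrov--Galerkin scheme of \cite{DHV}. Their discrete controls consist of impulses at the time nodes and converge weakly-$*$ to $\bar q$. These results leave open how small the support actually is. For the approximation of a problem with quadratic control cost by impulses at prescribed times, see \cite{TWZ}.

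In several related problems, regular data are known to exclude Dirac measures. Without the Laplacian, \eqref{P} is essentially one-dimensional total variation denoising. There the solution inherits the continuity and H\"older regularity of the datum \cite{CCN1,CCN2}, and its derivative is dominated by that of the datum \cite{GiLa,Ov}. For elliptic problems with measure controls or state constraints we refer to \cite{CMV,PV}. Continuity of the multiplier of a first order state constraint is classical for ordinary differential equations \cite{Hager}. Parabolic results of this kind for constraints imposed pointwise in time are \cite[Lemma 3.8]{ABK} and \cite[Corollary 3.13]{LVW}. From this literature we take the idea that a function cannot have a convex corner at a maximum. In the last two results the state is tested against a fixed weight in the domain of the elliptic operator. Here the weight is the adjoint state cut off to $\omega$, which jumps across $\partial\omega$. Through this jump the target outside $\omega$ can create singular controls, and the exponents below measure this effect.

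We obtain three groups of results. The first consists of lower bounds (Theorems \ref{T:jump}--\ref{T:dim}). In the open interval $I_c$, the control $\bar q$ has no impulse if $u_d\in C(\bar I;L^2(\Omega))$, and it is absolutely continuous if $u_d\in W^{1,1}(I;L^2(\Omega))$. It charges no set of Hausdorff dimension less than $\gamma$ if $u_d$ is $\gamma$-H\"older in time. Thus, for a continuous target, the finite case described in \cite{GL} occurs only when the whole control sits at $t_1$ and $t_2$. Outside $\omega$, regularity in time can be replaced by integrability. For $2\le p,r\le\infty$ put
\begin{equation}\label{kappa}
\kappa(p,r):=\frac{1-\frac2p-\frac1r}{2-\frac2p},
\end{equation}
and let $u_d\in L^p(I;L^r(\Omega\setminus\omega))$. If $\kappa(p,r)\ge0$, continuity of the target on $\omega$ excludes impulses in $I_c$. If $\kappa(p,r)>0$ and the target is $\gamma$-H\"older on $\omega$, the dimension bound is $\min\{\gamma,\kappa(p,r)\}$.

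The second group shows that these exponents are optimal (Proposition \ref{P:holder} and Theorem \ref{T:sharp}). For every $\omega\ne\Omega$ we construct targets in $L^p(I;L^r(\Omega))$ that vanish on $\omega$ and have a nonzero optimal control supported in $I_c$. The support is finite if $\kappa(p,r)<0$, and otherwise its dimension is as close to $\kappa(p,r)$ as we wish. For example, a target in $L^p(I;L^2(\Omega))$ can trigger an interior impulse from outside $\omega$ exactly when $p<4$. For bounded targets vanishing on $\omega$, the critical dimension is $\frac12$.

The third group concerns approximation when $\bar q$ charges $I_c$. For $u_d\in W^{1,1}(I;L^2(\Omega))$, the least cost attainable with $N$ freely placed impulses exceeds $J(\bar q)$ by a quantity of exact order $N^{-2}$ (Theorem \ref{T:N}). For $\beta=0$, uniform time steps $\tau$ and regular data, the discrete controls of \cite{GL} contain at least $c/\tau$ impulses, with no coupling between $\tau$ and the mesh size (Theorem \ref{T:disc}).

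Section 2 recalls the optimality system and gives estimates for the heat semigroup. The lower bounds are proved in Section 3, and the examples are constructed in Section 4. Section 5 treats the approximation by impulse controls.

\section{Preliminaries}
\subsection{Notation and the optimality system}
Let $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. A subscript $I$ marks the inner product and norm of $L^2(I;H)$. Functions on $\omega$ are extended by zero. We write $\langle q,z\rangle:=\int_{\bar I_c}(z,dq)$, and $|q|$ is the variation measure of $q$. Further, $p'$ is the exponent conjugate to $p$, $\dim_H$ is the Hausdorff dimension, and $B_\delta(t):=(t-\delta,t+\delta)$. We use the scaled second difference
\[
\D_\delta F(t):=\delta^{-1}\big(F(t+\delta)-2F(t)+F(t-\delta)\big).
\]
If $F$ is continuous and $F''$ is a measure, then
\begin{equation}\label{tent}
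\D_\delta F(t)=\int\Big(1-\frac{|s-t|}{\delta}\Big)_+F''(ds).
\end{equation}

Let $A$ be the Dirichlet realization of $-\Delta$ in $H$, and let $u^0$ be the state for $q=0$. Parabolic regularity gives $u^0\in H^1((t_1,T);H)$, and
\[
u_q(t)=u^0(t)+\int_{\bar I_c\cap[0,t]}e^{-(t-s)A}dq(s).
\]
For $y\in L^2(I;H)$ set $(\Phi y)(t):=-\int_t^Te^{-(s-t)A}y(s)\,ds$. For $z_T\in H$, the function $z(t)=e^{-(T-t)A}z_T-(\Phi y)(t)$ solves $-z'+Az=y$, $z(T)=z_T$. Since $t_2<T$, it satisfies
\begin{equation}\label{reg}
\|z\|_{\mathcal Y}:=\|z\|_{H^1(I_c;H)}+\|z\|_{C(\bar I_c;H^1_0(\Omega))}\le C(\|y\|_I+\|z_T\|).
\end{equation}
For any two controls $q,\tilde q$, Fubini's theorem gives
\begin{equation}\label{dual}
(u_q-u_{\tilde q},y)_I+\big((u_q-u_{\tilde q})(T),z_T\big)=\langle q-\tilde q,z\rangle .
\end{equation}
The adjoint state of $q$ is the function $z$ with $y=u_q-u_d$ and $z_T=\beta(u_q(T)-u_T)$. The following is contained in \cite[Theorems 3.1--3.3]{GL}.

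\begin{theorem}\label{T:opt}
Problem \eqref{P} has exactly one solution. A control $q$ with adjoint state $\varphi$ is this solution if and only if $\|\chi_\omega\varphi(t)\|\le\alpha$ on $\bar I_c$, equality holds on $\supp|q|$, and $dq=-\alpha^{-1}\chi_\omega\varphi\,d|q|$.
\end{theorem}

We denote the optimal control, state and adjoint state by $\bar q,\bar u,\bar\varphi$, and put
\[
\mu:=|\bar q|,\qquad\Sigma:=\supp\mu,\qquad v:=\alpha^{-1}\chi_\omega\bar\varphi,\qquad U_\mu(t):=\int|t-s|^{-1/2}d\mu(s).
\]
Then $U_\mu\in L^{3/2}(I)$, and
\begin{equation}\label{U}
\int_EU_\mu\,dt\le3|E|^{1/2}\|\bar q\|_\M\quad\mbox{for every interval }E.
\end{equation}
The adjoint state of the zero control is
\begin{equation}\label{phi0}
\varphi^0(t)=(\Phi u_d)(t)-(\Phi u^0)(t)+\beta e^{-(T-t)A}(u^0(T)-u_T).
\end{equation}
Inserting $d\bar q=-v\,d\mu$ into the state and integrating the semigroup, we find
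\begin{equation}\label{green}
\bar\varphi(t)=\varphi^0(t)-\int\Big[\tfrac12A^{-1}e^{-|t-s|A}+\big(\beta-\tfrac12A^{-1}\big)e^{-(2T-t-s)A}\Big]v(s)\,d\mu(s).
\end{equation}

\subsection{Estimates for the heat semigroup}
The kernel $G$ of $e^{-tA}$ is positive. For $j=0,1,2$ and $0<t\le2T$ it satisfies (see \cite{Davies} and \cite[Chapter 6]{Ouh})
\begin{equation}\label{gauss}
|\partial_t^jG(t,x,\xi)|\le Ct^{-j-d/2}e^{-c|x-\xi|^2/t}.
\end{equation}

\begin{lemma}\label{L:semi}
Let $z\in H^1_0(\Omega)$ and $w=\chi_\omega z$. For every $\delta>0$ there is $w_\delta\in H^1_0(\Omega)$ with
\begin{equation}\label{split}
\|w-w_\delta\|+\delta\|\nabla w_\delta\|\le C\delta^{1/2}\|z\|_{H^1}.
\end{equation}
Moreover, let $2\le r\le\infty$ and $\theta:=\frac12-\frac1{2r}$. Then, for $0<t\le2T$,
\begin{gather}
t^{1/4}\|A^{1/2}e^{-tA}w\|+t^{3/4}\|Ae^{-tA}w\|\le C\|z\|_{H^1},\label{smooth}\\
\|A^je^{-tA}w\|_{L^{r'}(\Omega\setminus\omega)}\le Ct^{\theta-j}\|z\|_{H^1},\qquad j=0,1,2.\label{outer}
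\end{gather}
\end{lemma}
\begin{proof}
Let $\rho:=\dist(\cdot,\partial\omega)$ and $\omega_\delta:=\{x\in\omega:\rho(x)<\delta\}$. Since $\omega$ is Lipschitz, we have $|\omega_\delta|\le C\delta$ and the standard strip estimate $\|z\|_{L^2(\omega_\delta)}\le C\delta^{1/2}\|z\|_{H^1}$. Hence \eqref{split} holds with $w_\delta:=\min\{\rho/\delta,1\}w$ for $\delta\le1$, and with $w_\delta:=0$ for $\delta>1$. For $j=1,2$ the spectral theorem gives
\[
\|A^{j/2}e^{-tA}w\|\le Ct^{-j/2}\big(\|w-w_\delta\|+t^{1/2}\|\nabla w_\delta\|\big),
\]
and $\delta=\sqrt t$ yields \eqref{smooth}.

If $x\notin\omega$ and $\xi\in\omega$, then $|x-\xi|\ge\rho(\xi)$. By \eqref{gauss} and Young's inequality, the left side of \eqref{outer} is therefore at most $Ct^{-j}\|e^{-c\rho^2/(2t)}z\|_{L^{r'}(\omega)}$. H\"older's inequality gives $\|z\|_{L^{r'}(\omega_\delta)}\le C\delta^{1/r'}\|z\|_{H^1}$, and $1/r'=2\theta$. Summing over the layers $n\sqrt t\le\rho<(n+1)\sqrt t$, $n\ge0$, we obtain \eqref{outer}.
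\end{proof}

\section{Lower bounds for the support of the optimal control}
\subsection{A local estimate}
We first bound the mass of $\mu$ near a point of its support by a second difference of $\varphi^0$.

\begin{lemma}\label{L:local}
Assume $\|\bar\varphi\|_{\mathcal Y}\le\alpha L$ and let $\delta_0:=(2L)^{-2}$. Fix $t\in\Sigma$ and put $w:=v(t)$, $F:=(w,\bar\varphi(\cdot))$ and $F^0:=(w,\varphi^0(\cdot))$. Then $F\le F(t)$ on $\bar I_c$, and $(w,v(s))\ge\frac12$ for $s\in\bar I_c$ with $|s-t|\le\delta_0$. In the sense of distributions on $I_c$,
\begin{equation}\label{second}
(F-F^0)''=(w,v)\mu+\mathcal R,\qquad|\mathcal R|\le CU_\mu .
\end{equation}
If $\delta\le\delta_0$ and $\bar B_\delta(t)\subset I_c$, then
\begin{equation}\label{local}
\max\Big\{\mu(\{t\}),\tfrac14\mu(\bar B_{\delta/2}(t))\Big\}\le-\D_\delta F^0(t)+C\int_{B_\delta(t)}U_\mu\,ds .
\end{equation}
The constants depend only on $\Omega,\omega,T,I_c,\beta$ and $L$.
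\end{lemma}
\begin{proof}
Theorem \ref{T:opt} gives $\|w\|=1$ and $F\le\alpha=F(t)$. The bound on $(w,v(s))$ follows from $\|v(s)-v(t)\|\le L|s-t|^{1/2}$.

Fix $s'\in\bar I_c$. The function $s\mapsto-\frac12(A^{-1}e^{-|s-s'|A}w,v(s'))$ has the derivative $\frac12\,{\rm sign}(s-s')(e^{-|s-s'|A}w,v(s'))$, which jumps by $(w,v(s'))$ at $s'$. For $\xi:=|s-s'|>0$ its second derivative is
\[
-\tfrac12\big(A^{1/2}e^{-\xi A/2}w,A^{1/2}e^{-\xi A/2}v(s')\big),
\]
which is bounded in modulus by $C\xi^{-1/2}$ because of \eqref{smooth}. The other term of the kernel in \eqref{green} has bounded second derivatives, since $2T-s-s'\ge2(T-t_2)$. Integration with respect to $\mu(ds')$ proves \eqref{second}. Finally, $\D_\delta F(t)\le0$, so \eqref{local} follows by applying \eqref{tent} to $F-F^0$.
\end{proof}

Next we estimate the contribution of the target.

\begin{lemma}\label{L:target}
Let $w=\chi_\omega z$ with $z\in H^1_0(\Omega)$ and $\|z\|_{H^1}\le L$. Let $y\in L^2(I;H)$, $F:=(w,\Phi y)$ and $\bar B_\delta(t)\subset I_c$. The following statements hold with $C$ and $\Psi$ independent of $w$, $t$ and $\delta$.

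{\rm(i)} If $y\in W^{1,m}((t_1,T);H)$, $m\in\{1,2\}$, then $|\D_\delta F(t)|\le\int_{B_\delta(t)}\Psi\,ds$ with $\Psi\in L^m(I_c)$.

{\rm(ii)} If $y\in C^{0,\gamma}(\bar I;H)$, $0<\gamma\le1$, then $|\D_\delta F(t)|\le C\delta^\gamma$.

{\rm(iii)} If $y$ has one-sided limits in $H$ at $t$, then $\D_\delta F(t)\to(w,y(t+)-y(t-))$ as $\delta\to0$.

{\rm(iv)} If $y\in L^2(I;L^r(\Omega))$, $2\le r\le\infty$, and $y=0$ on $\omega\times I$, then
\[
|\D_\delta F(t)|\le C(k_\delta*Y)(t),\qquad k_\delta(\xi):=\delta(\delta+|\xi|)^{\theta-2},\qquad Y:=\chi_I\|y(\cdot)\|_{L^r(\Omega)}.
\]
\end{lemma}
\begin{proof}
By \eqref{smooth}, the function $\xi\mapsto\|Ae^{-\xi A}w\|\le C\xi^{-3/4}$ is integrable on $I$. Thus $F$ is absolutely continuous, with
\begin{equation}\label{Fprime}
F'(s)=(w,y(s))-\int_0^{T-s}(Ae^{-\xi A}w,y(s+\xi))\,d\xi ,
\end{equation}
and $\D_\delta F(t)=\delta^{-1}\int_{t-\delta}^t(F'(s+\delta)-F'(s))\,ds$.

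In case (i) we differentiate \eqref{Fprime} and obtain on $I_c$
\[
|F''(s)|\le\Psi(s):=C\Big(\|y(T)\|+\|y'(s)\|+\int_0^{T-s}\xi^{-3/4}\|y'(s+\xi)\|\,d\xi\Big).
\]
Young's inequality gives $\Psi\in L^m(I_c)$. In case (ii), \eqref{Fprime} shows that $F'$ is bounded in $C^{0,\gamma}(\bar I_c)$. In case (iii), $y$ is the sum of a bounded function and a function that vanishes near $t$. For each of the two, the integral in \eqref{Fprime} is continuous at $s=t$, which gives the limit.

In case (iv), let $\mathcal K(\xi):=(e^{-\xi A}w)|_{\Omega\setminus\omega}$ for $\xi>0$ and $\mathcal K(\xi):=0$ for $\xi\le0$. Then
\[
\D_\delta F(t)=-\int_I\big(\D_\delta\mathcal K(s-t),y(s)\big)\,ds .
\]
We apply \eqref{outer} with $j=0$ when $|\xi|\le2\delta$ and with $j=2$ when $\xi>2\delta$. This gives $\|\D_\delta\mathcal K(\xi)\|_{L^{r'}}\le Ck_\delta(\xi)$, and H\"older's inequality completes the proof.
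\end{proof}

We apply part (i) to $u^0$ and note that the last term of \eqref{phi0} is smooth on $\bar I_c$. Then \eqref{local} yields a function $\Psi_0\in L^{3/2}(I_c)$ such that
\begin{equation}\label{master}
\max\Big\{\mu(\{t\}),\tfrac14\mu(\bar B_{\delta/2}(t))\Big\}\le-\big(v(t),\D_\delta(\Phi u_d)(t)\big)+\int_{B_\delta(t)}\Psi_0\,ds
\end{equation}
whenever $t\in\Sigma$, $\delta\le\delta_0$ and $\bar B_\delta(t)\subset I_c$. We also record that
\begin{equation}\label{knorm}
\|k_\delta\|_{L^1(\R)}=C\delta^\theta,\qquad\|k_\delta\|_{L^{p'}(\R)}=C\delta^{\theta-1/p},\qquad\theta-\frac1p=\frac{\kappa(p,r)}{p'}.
\end{equation}

\subsection{Impulses, absolute continuity and dimension}
The first consequence of \eqref{master} is that an impulse requires a jump of the target on $\omega$, provided that the target is sufficiently integrable elsewhere.

\begin{theorem}\label{T:jump}
Let $u_d\in L^p(I;L^r(\Omega\setminus\omega))$ with $2\le p,r\le\infty$ and $\frac2p+\frac1r\le1$. If $u_d|_\omega$ has one-sided limits in $L^2(\omega)$ at $t\in I_c$, then
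\begin{equation}\label{jump}
\|\bar q(\{t\})\|_{L^2(\omega)}\le\|u_d(t+)-u_d(t-)\|_{L^2(\omega)}.
\end{equation}
In particular, $\bar q$ has no impulse in $I_c$ if $u_d\in C(\bar I;L^2(\Omega))$.
\end{theorem}
\begin{proof}
We may assume $t\in\Sigma$. Let $\delta\to0$ in \eqref{master}, using Lemma \ref{L:target}(iii) for $\chi_\omega u_d$ and Lemma \ref{L:target}(iv) for $\chi_{\Omega\setminus\omega}u_d$. It suffices to check that $(k_\delta*Y)(t)\to0$. By \eqref{knorm},
\[
(k_\delta*Y)(t)\le C\delta^{\theta-1/p}\|Y\|_{L^p},
\]
which settles the case $\theta>1/p$. If $\theta=1/p$, then $p<\infty$ and this bound is uniform in $\delta$. The convergence holds for bounded $Y$, and hence for all $Y\in L^p$ by density. For the last assertion take $p=\infty$ and $r=2$.
\end{proof}

\begin{theorem}\label{T:ac}
If $u_d\in W^{1,1}(I;L^2(\Omega))$, then the restriction of $|\bar q|$ to $I_c$ is absolutely continuous. Hence either $\bar q$ is concentrated on $\{t_1,t_2\}$, or its support has positive Lebesgue measure.
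\end{theorem}
\begin{proof}
By inner regularity it suffices to show that $\mu(K)=0$ for every compact Lebesgue null set $K\subset\Sigma\cap I_c$. For small $\delta$, choose a maximal $\delta/2$-separated subset $\{s_i\}$ of $K$. The intervals $\bar B_{\delta/2}(s_i)$ cover $K$, and no point lies in more than five of the intervals $B_\delta(s_i)$. By \eqref{master} and Lemma \ref{L:target}(i),
\[
\mu(K)\le20\int_{\{\dist(\cdot,K)<\delta\}}(\Psi_0+\Psi)\,ds .
\]
The right side tends to zero with $\delta$.
\end{proof}

\begin{theorem}\label{T:dim}
Let $u_d=y_1+y_2$, where $y_1\in C^{0,\gamma}(\bar I;L^2(\Omega))$ with $0<\gamma\le1$, and $y_2\in L^p(I;L^r(\Omega))$ vanishes on $\omega\times I$. Assume $2\le p,r\le\infty$ and $\frac2p+\frac1r<1$. Then $|\bar q|(S)=0$ for every Borel set $S\subset I_c$ with
\[
\dim_HS<\min\{\gamma,\kappa(p,r)\}.
\]
In particular, $\dim_H\supp|\bar q|\ge\min\{\gamma,\kappa(p,r)\}$ unless $\bar q$ is concentrated on $\{t_1,t_2\}$. If $y_2=0$, the minimum may be replaced by $\gamma$.
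\end{theorem}
\begin{proof}
Write $\kappa=\kappa(p,r)$. Let $K\subset S\cap\Sigma$ be compact, and fix $D$ with $\dim_HS<D<\min\{\gamma,\kappa\}$. For every $j_0$ we can cover $K$ by disjoint half-open dyadic intervals, each meeting $K$, such that $N_j$ of them have length $2^{-j}$ and
\begin{equation}\label{cover}
N_j=0\quad\mbox{for }j<j_0,\qquad\sum_jN_j2^{-jD}\le1 .
\end{equation}
Their union $\mathcal E$ has Lebesgue measure at most $2^{-j_0(1-D)}$.

Let $j_0$ be large and let $E$ be one of these intervals. Pick $t\in E\cap K$ and put $\delta:=2|E|$, so that $E\subset\bar B_{\delta/2}(t)$. Let $\Psi_0^*\in L^{3/2}(\R)$ be the Hardy--Littlewood maximal function of $\chi_{I_c}\Psi_0$. For every $s\in E$,
\[
\int_{B_\delta(t)}\Psi_0\le C|E|\Psi_0^*(s),\qquad(k_\delta*Y)(t)\le C(k_\delta*Y)(s),
\]
where $Y:=\chi_I\|y_2(\cdot)\|_{L^r}$. We insert parts (ii) and (iv) of Lemma \ref{L:target} into \eqref{master} and average over $s\in E$. This gives
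\[
\mu(E)\le C\int_E\Psi_0^*\,ds+C|E|^\gamma+\frac C{|E|}\int_Ek_{2|E|}*Y\,ds .
\]
By H\"older's and Young's inequalities and \eqref{knorm}, the sum of the last term over the intervals of length $2^{-j}$ is at most
\[
C2^j(N_j2^{-j})^{1/p'}2^{-j\theta}\|Y\|_{L^p}=C(N_j2^{-j\kappa})^{1/p'}\|Y\|_{L^p}.
\]
Using \eqref{cover}, we conclude that
\[
\mu(K)\le C\int_{\mathcal E}\Psi_0^*\,ds+C2^{-j_0(\gamma-D)}+C\sum_{j\ge j_0}2^{-j(\kappa-D)/p'} .
\]
Letting $j_0\to\infty$ gives $\mu(K)=0$, and hence $\mu(S)=0$. If $y_2=0$, the last sum is absent and only $D<\gamma$ is needed.
\end{proof}

\begin{remark}\rm
These theorems hold for all $\alpha>0$, $\beta\ge0$, $f\in L^2(I;H)$ and $u_0,u_T\in H$. They do not restrict impulses at $t_1$ and $t_2$, where the two-sided comparison behind \eqref{local} is not available.
\end{remark}

\section{Sharpness of the lower bounds}
For $0\le D<1$ we fix a probability measure $\nu$ with compact support $\mathcal C\subset[0,1]$ such that $1\in\mathcal C$, $\dim_H\mathcal C=D$ and
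\begin{equation}\label{ahlfors}
c\delta^D\le\nu(B_\delta(s))\le C\delta^D\qquad(s\in\mathcal C,\ 0<\delta\le1).
\end{equation}
For $D=0$ we take the Dirac measure at $1$. For $D>0$ we take the natural measure on the symmetric Cantor set with ratio $2^{-1/D}$; see \cite[Chapter 4]{Mat}.

\subsection{H\"older continuous targets}
If the target may be chosen freely on $\omega$, the usual device of a manufactured solution suffices.

\begin{proposition}\label{P:holder}
Let $f=0$, $u_0=0$ and $0<\gamma<1$. There are $u_d\in C^{0,\gamma}(\bar I;H)$ and $u_T\in H$ such that $\supp|\bar q|$ is a subset of $I_c$ of dimension $\gamma$. There are also data for which both sides of \eqref{jump} equal one, and data with $u_d\in C^\infty(\bar I;H)$ for which $|\bar q|(I_c)>0$.
\end{proposition}
\begin{proof}
Take $z\in C_c^\infty(\omega)$ with $\|z\|=1$, and $\psi\in C_c^\infty(I)$ with $\psi=1$ on $\bar I_c$. For a probability measure $\tilde\nu$ with compact support in $I_c$, set
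\[
dq:=-z\,d\tilde\nu,\qquad\varphi:=\alpha\psi z,\qquad u_d:=u_q+\partial_t\varphi+\Delta\varphi,\qquad u_T:=u_q(T).
\]
Then $\varphi$ is the adjoint state of $q$, and $q=\bar q$ by Theorem \ref{T:opt}. Moreover,
\[
\|u_q(t)-u_q(s)\|\le\tilde\nu((s,t])+(t-s)\|Az\|\qquad(s<t).
\]
The three assertions follow by choosing for $\tilde\nu$ an affine image of $\nu$ with $D=\gamma$, a Dirac measure, and a smooth density, respectively.
\end{proof}

\subsection{Targets that vanish on the control domain}
When $u_d$ has to vanish on $\omega$, the adjoint state can no longer be prescribed there. Instead, we use a target near $\partial\omega$ to make the function $F^0$ of Lemma \ref{L:local} so convex in the gaps of a given set that $F$ has no maximum in them.

Assume $\omega\ne\Omega$. Then a face of $\omega$ meets $\Omega$. We choose coordinates $x=(x_1,x')$ and $\varrho>0$ such that the cube $Q:=(-2\varrho,2\varrho)^d$ satisfies $\bar Q\subset\Omega$ and $\omega\cap Q=\{x\in Q:x_1>0\}$. Fix a nonzero function $0\le\zeta\in C_c^\infty((-\varrho,\varrho)^{d-1})$. For $0\le b<\frac12$ and $z\in H^1_0(\Omega)$ define
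\[
g(x):=|x_1|^{-b}\chi_{(-\varrho,0)}(x_1)\zeta(x'),\qquad\ell(z):=\int z(0,x')\zeta(x')\,dx' .
\]
The function $g\in H$ vanishes on $\omega$, and $\ell$ is a bounded functional on $H^1_0(\Omega)$.

\begin{lemma}\label{L:layer}
Let $\vartheta:=\frac{1-b}2<a<1$ and $\lambda:=a-\vartheta$. Let $w=\chi_\omega z$, where $z\in H^1_0(\Omega)$, $\|z\|_{H^1}\le L$ and $\ell(z)\ge1/L$. Then
\[
\mathcal H_w(t):=\int_0^t(e^{-sA}g,w)(t-s)^{-a}ds
\]
belongs to $C^2((0,T])$, and $-\mathcal H_w''(t)\ge ct^{-1-\lambda}-C$ on $(0,T]$. The constants $c,C>0$ depend on $z$ only through $L$.
\end{lemma}
\begin{proof}
We first show that there is $c_b>0$ such that
\begin{equation}\label{asym}
\Big|\frac{d^j}{dt^j}\Big((e^{-tA}g,w)-c_b\ell(z)t^\vartheta\Big)\Big|\le Ct^{\vartheta+\frac14-j}\|z\|_{H^1},\qquad j=0,1,2.
\end{equation}
Call a function of $t\in(0,T]$ \emph{flat} if it and all its derivatives are $O(t^k)$ for every $k$. Let $V$ solve the heat equation in $\R^d$ with $V(0)=g$. At positive distance from $\supp g$, both $V$ and $\nabla V$ are flat. Take $\psi\in C_c^\infty(\Omega)$ equal to one near $\supp g$. Then $\mathcal F:=(\partial_t-\Delta)(\psi V)$ is flat with values in $H$, and so is
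\[
\psi V(t)-e^{-tA}g=\int_0^te^{-sA}\mathcal F(t-s)\,ds .
\]
Up to a flat function, we may therefore replace $(e^{-tA}g,w)$ by $\int_{\omega\cap Q}V(t)z\,dx$.

On $\omega\cap Q$, the function $V$ differs by a flat function from $\Theta(t,x_1)Z(t,x')$. Here $Z$ solves the heat equation in $\R^{d-1}$ with $Z(0)=\zeta$, and
\[
\Theta(t,x_1):=(4\pi t)^{-1/2}\int_{-\infty}^0e^{-(x_1-\xi)^2/(4t)}|\xi|^{-b}d\xi .
\]
By scaling, $\int_0^\infty\Theta(t,x_1)\,dx_1=c_bt^\vartheta$ with $c_b>0$. For $x_1>0$ we have $|\partial_t^j\Theta|\le Ct^{-j-b/2}e^{-x_1^2/(8t)}$. Put
\[
m(t,x_1):=\int_{(-2\varrho,2\varrho)^{d-1}}Z(t,x')z(x_1,x')\,dx'-\ell(z).
\]
The map $x_1\mapsto z(x_1,\cdot)$ is $\frac12$-H\"older with values in $L^2$, and $Z$ is smooth up to $t=0$. Hence
\[
|m|\le C(t+x_1^{1/2})\|z\|_{H^1},\qquad|\partial_tm|+|\partial_t^2m|\le C\|z\|_{H^1}.
\]
Up to a flat function, the difference in \eqref{asym} equals $\int_0^{2\varrho}\Theta m\,dx_1$. All flat terms are bounded linearly in $\|z\|_{H^1}$, so Leibniz' rule gives \eqref{asym}.

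Now write $\mathcal H_w(t)=t^{1-a}\int_0^1(e^{-tsA}g,w)(1-s)^{-a}ds$ and differentiate under the integral. With $c':=c_b\int_0^1s^\vartheta(1-s)^{-a}ds$, estimate \eqref{asym} yields
\[
\big|\mathcal H_w''(t)+c'\lambda(1-\lambda)\ell(z)t^{-1-\lambda}\big|\le CLt^{-\frac34-\lambda}.
\]
Since $0<\lambda<1$ and $\ell(z)\ge1/L$, the assertion follows.
\end{proof}

We also need a smooth target that keeps the control away from $t_1$ and $t_2$.

\begin{lemma}\label{L:back}
There are $y_*\in C_c^\infty((\Omega\setminus\bar\omega)\times I)$ and $m_*\in(0,1)$ such that $\varphi_*:=\Phi y_*$ has the following properties:
\begin{gather*}
\max_{t\in\bar I_c}\|\chi_\omega\varphi_*(t)\|=1,\qquad K_*:=\{t\in\bar I_c:\|\chi_\omega\varphi_*(t)\|\ge m_*\}\subset I_c,\\
\min_{t\in K_*}\ell(\varphi_*(t))>0 .
\end{gather*}
\end{lemma}
\begin{proof}
By the maximum principle, $G(s,\cdot,0)$ differs from the free heat kernel by a bounded function. Hence $\|\chi_\omega G(s,\cdot,0)\|\to\infty$ as $s\to0$. We can thus choose $t_1<t_0<t_*<t_2$ with
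\[
\|\chi_\omega G(t_*-t_0,\cdot,0)\|>\|\chi_\omega G(t_*-t_1,\cdot,0)\| .
\]
Let $-y_*\ge0$ be smooth, with integral one and with support in $(\Omega\setminus\bar\omega)\times I_c$ close to the point $(0,t_*)$. The map $(s,\xi)\mapsto G(s,\cdot,\xi)\in H$ is continuous on $(0,\infty)\times\Omega$. If the support is close enough, we therefore have $\|\chi_\omega\varphi_*(t_0)\|>\|\chi_\omega\varphi_*(t_1)\|$. Also $\varphi_*(t_2)=0$. Multiplying $y_*$ by a positive constant and taking $m_*$ close to one gives the first two properties. Since $G>0$, the function $\varphi_*(t)$ is positive in $\Omega$ whenever it is not zero. The third property follows by compactness of $K_*$.
\end{proof}

\begin{theorem}\label{T:sharp}
Let $\omega\ne\Omega$, $\alpha>0$, $\beta\ge0$, $f=0$ and $u_0=u_T=0$. Let $2\le p,r\le\infty$, and let $D\in[0,1)$ satisfy $D>\kappa(p,r)$. Then there is $u_d\in L^p(I;L^r(\Omega))$, vanishing on $\omega\times I$, such that
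\[
\bar q\ne0,\qquad\supp|\bar q|\subset I_c,\qquad\dim_H\supp|\bar q|\le D .
\]
If $\frac2p+\frac1r>1$, the target can be chosen so that $\bar q$ is a nonzero finite sum of impulses at points of $I_c$.
\end{theorem}
\begin{proof}
Multiplying $u_d$ and $\alpha$ by the same positive number multiplies $\bar q$ by that number. It therefore suffices to find an example for one value of $\alpha$.

\emph{Step 1: the exponents.} Put $a_*:=\frac1p+\frac D{p'}<1$. By \eqref{knorm}, the assumption $D>\kappa(p,r)$ means $a_*>\theta$. Take $b=0$ if $r=\infty$, and $b$ slightly less than $1/r$ otherwise. Then $g\in L^r(\Omega)$, and $\vartheta$ is as close to $\theta$ as we wish. Take $a$ slightly less than $a_*$. Then $\lambda=a-\vartheta>0$, and $D-\lambda$ is close to $\theta-(1-D)/p$. The latter number is less than $\frac12$ except when $p=r=\infty$, where it equals $\frac12$. We may thus assume
\begin{equation}\label{room}
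D-\lambda\le\tfrac12\quad\mbox{if }(p,r)\ne(\infty,\infty),\qquad D-\lambda\le\tfrac34\quad\mbox{if }p=r=\infty .
\end{equation}

\emph{Step 2: the target.} Divide $\bar I_c$ into $N$ equal intervals. Let $\nu_N$ be the average of the images of $\nu$ under the increasing affine maps of $[0,1]$ onto these intervals. Its support $\mathcal C_N$ has dimension $D$, is finite if $D=0$, and contains the right end point of each interval. By \eqref{ahlfors}, with constants independent of $N$,
\begin{equation}\label{nuN}
\begin{aligned}
\nu_N(B_\delta(s))&\le C\delta^D&&(s\in\R,\ \delta>0),\\
\nu_N(B_\delta(s))&\ge cN^{-1}(N\delta)^D&&(s\in\mathcal C_N,\ 0<\delta\le|I_c|/N).
\end{aligned}
\end{equation}
Define
\[
\eta_N(t):=\int_{s>t}(s-t)^{-a}d\nu_N(s),\qquad u_d:=y_*+N^{-\lambda/2}\eta_N\,g .
\]
The function $t\mapsto\nu_N(B_\delta(t))$ has integral $2\delta$ and is bounded by $C\delta^D$, so its $L^p$-norm is at most $C\delta^{a_*}$. A dyadic decomposition gives
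\[
\|\eta_N\|_{L^p(I)}\le C\sum_{j\ge0}2^{j(a-a_*)}\le C .
\]
Hence $u_d\in L^p(I;L^r(\Omega))$, $u_d$ vanishes on $\omega\times I$, and $u_d\to y_*$ in $L^2(I;H)$ as $N\to\infty$. By \eqref{reg}, $\varphi^0=\Phi u_d$ tends to $\varphi_*$ in $\mathcal Y$. In particular,
\[
\alpha_N:=\max_{t\in\bar I_c}\|\chi_\omega\varphi^0(t)\|\to1 .
\]

\emph{Step 3: the choice of $\alpha$.} Let $\alpha_N/2<\alpha<\alpha_N$. Then $\bar q\ne0$ by Theorem \ref{T:opt}. The inequality $J(\bar q)\le J(0)$ shows that $\|\bar q\|_\M$ is bounded, and by \eqref{dual} it can be written as
\[
\tfrac12\|\bar u\|_I^2+\tfrac\beta2\|\bar u(T)\|^2+\alpha\|\bar q\|_\M\le(\bar u,u_d)_I=-\langle\bar q,\varphi^0\rangle .
\]
The right side is at most $\alpha_N\|\bar q\|_\M$. As $\alpha\uparrow\alpha_N$ with $N$ fixed, it follows that $\bar u\to0$ in $L^2(I;H)$ and $\beta\bar u(T)\to0$ in $H$. The same inequality then gives $\|\bar q\|_\M\to0$, and \eqref{reg} gives $\bar\varphi\to\varphi^0$ in $\mathcal Y$.

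By Lemma \ref{L:back}, there is consequently a number $L$ with the following property. For all large $N$ and all $\alpha<\alpha_N$ sufficiently close to $\alpha_N$,
\begin{equation}\label{unif}
\Sigma\subset K_*,\quad\|\bar q\|_\M\le1,\quad\|\bar\varphi\|_{\mathcal Y}\le\alpha L,\quad\ell(\bar\varphi(t)/\alpha)\ge1/L\ \ (t\in K_*).
\end{equation}
We consider only such $N$ and $\alpha$. The constants in Lemmas \ref{L:local} and \ref{L:layer} are then independent of both.

\emph{Step 4: convexity in the gaps.} Suppose that $t\in\Sigma\setminus\mathcal C_N$, and let $w,F,F^0$ be as in Lemma \ref{L:local}. Let $t+\delta$ be the first point of $\mathcal C_N$ to the right of $t$. Then $t+\delta\le t_2$ and $\delta\le|I_c|/N$. By Fubini's theorem,
\[
F^0(s)=(w,\varphi_*(s))-N^{-\lambda/2}\int_{s'>s}\mathcal H_w(s'-s)\,d\nu_N(s').
\]
Since $\varphi_*\in C^\infty(\bar I;H)$, this function is of class $C^2$ on $I_c\setminus\mathcal C_N$. The interval $(t,t+\delta)$ carries no mass of $\nu_N$, so \eqref{nuN} gives $\nu_N([t+\delta,t+2\delta))\ge cN^{-1}(N\delta)^D$. Lemma \ref{L:layer} now yields
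\[
(F^0)''\ge cN^{\lambda/2}(N\delta)^{D-1-\lambda}-C\qquad\mbox{on }(t,t+\delta).
\]
Here $N\delta\le|I_c|$ and $D-1-\lambda<0$. We can therefore fix $N$, independently of $\alpha$ and $t$, so large that $|I_c|/N\le\delta_0$ and
\begin{equation}\label{convex}
(F^0)''\ge c_N\delta^{D-1-\lambda}\qquad\mbox{on }(t,t+\delta),
\end{equation}
where $c_N>0$ is independent of $\alpha$ and $t$.

The measure $(w,v)\mu$ in \eqref{second} is nonnegative on $B_{\delta_0}(t)$. Near $t$, the function $F$ is thus the sum of a convex function and a $C^1$ function. Since it has an interior maximum at $t$, we get $F'(t+)\ge F'(t-)\ge0$. Integrating \eqref{second} twice and using \eqref{convex}, we obtain
\[
0\ge F(t+\delta)-F(t)\ge\tfrac12c_N\delta^{D+1-\lambda}-C\delta\int_t^{t+\delta}U_\mu\,ds .
\]
Therefore
\begin{equation}\label{contra}
c_N\delta^{D-\lambda}\le C\int_t^{t+\delta}U_\mu\,ds .
\end{equation}

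\emph{Step 5: conclusion.} Let $(p,r)\ne(\infty,\infty)$. By \eqref{U} and \eqref{room}, inequality \eqref{contra} implies $c_N\le C\|\bar q\|_\M$. This is false when $\alpha$ is close enough to $\alpha_N$.

Let $p=r=\infty$, so that $\theta=\frac12$. Since $\Sigma$ lies in the fixed compact set $K_*\subset I_c$, estimates \eqref{local}, \eqref{U} and Lemma \ref{L:target}(iv) give $\mu(E)\le C|E|^{1/2}$ for all intervals $E$, uniformly in $\alpha$. Hence $\mu(E)\le C\|\bar q\|_\M^{1/2}|E|^{1/4}$, and
\[
\int_t^{t+\delta}U_\mu\,ds\le C\delta^{1/2}\sum_{j\ge0}2^{-j/2}\mu(B_{2^{j+1}\delta}(t))\le C\|\bar q\|_\M^{1/2}\delta^{3/4}.
\]
Now \eqref{room} and \eqref{contra} imply $c_N\le C\|\bar q\|_\M^{1/2}$, which is again false when $\alpha$ is close enough to $\alpha_N$.

For such $\alpha$ we conclude that $\emptyset\ne\Sigma\subset\mathcal C_N\cap K_*$. If $\frac2p+\frac1r>1$, then $\kappa(p,r)<0$. We may then take $D=0$, for which $\mathcal C_N$ is finite.
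\end{proof}

\begin{remark}\rm
For $\omega\ne\Omega$, the condition $\frac2p+\frac1r\le1$ in Theorem \ref{T:jump} is thus necessary as well as sufficient, and $\kappa(p,r)$ in Theorem \ref{T:dim} cannot be replaced by a larger number. We do not decide whether a single target attains the dimension $\kappa(p,r)$ exactly.
\end{remark}

\section{Approximation by impulse controls}
\subsection{Error estimates for controls with $N$ impulses}
Let $\M_N$ be the set of controls $\sum_{i=1}^Nq_i\delta_{s_i}$ with arbitrary $s_i\in\bar I_c$ and $q_i\in L^2(\omega)$.

\begin{theorem}\label{T:N}
Let $u_d\in W^{1,1}(I;L^2(\Omega))$ and $|\bar q|(I_c)>0$. There are $c,C>0$, depending on the data, such that for all $N\ge1$
\[
\frac cN\le\inf_{q\in\M_N}\|u_q-\bar u\|_I\le\frac CN,\qquad\frac c{N^2}\le\inf_{q\in\M_N}J(q)-J(\bar q)\le\frac C{N^2}.
\]
The upper bounds hold without the two assumptions.
\end{theorem}
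\begin{proof}
By \eqref{dual} and $\langle\bar q,\bar\varphi\rangle=-\alpha\|\bar q\|_\M$,
\begin{equation}\label{gap}
J(q)-J(\bar q)=\tfrac12\|u_q-\bar u\|_I^2+\tfrac\beta2\|(u_q-\bar u)(T)\|^2+\big[\langle q,\bar\varphi\rangle+\alpha\|q\|_\M\big].
\end{equation}
The bracket is nonnegative by Theorem \ref{T:opt}.

For the upper bounds we may assume $\bar q\ne0$. Let $s_i\in\Sigma$ be the first time $t$ with $\mu([t_1,t])\ge i\|\bar q\|_\M/N$. Put $\mu_N:=N^{-1}\|\bar q\|_\M\sum_{i=1}^N\delta_{s_i}$ and $dq:=-v\,d\mu_N$. For this control the bracket in \eqref{gap} vanishes. The function $\varepsilon(t):=(\mu-\mu_N)([t_1,t])$ satisfies $|\varepsilon|\le\|\bar q\|_\M/N$ and $\varepsilon(t_2)=0$. For $z$ as in \eqref{dual}, estimate \eqref{reg} gives
\[
\langle q-\bar q,z\rangle=-\int_{I_c}\varepsilon\,(v,z)'\,dt\le\frac CN(\|y\|_I+\|z_T\|).
\]
Hence $\|u_q-\bar u\|_I+\|(u_q-\bar u)(T)\|\le C/N$, and both upper bounds follow.

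For the lower bounds, choose an open interval $E\subset I_c$ with $\mu(E)>0$ and a function $z_0\in C_c^\infty(\omega)$ with $(v,z_0)\ge\frac12$ on $E$. This is possible because $v$ is continuous and $\|v\|=1$ on $\Sigma$. By Theorem \ref{T:ac}, the density of $\mu$ is at least some $\rho_0>0$ on a set $S\subset E$ with $|S|>0$. Given $q\in\M_N$ with impulse times $s_i$, put
\[
\psi(t):=\dist\big(t,\{s_1,\dots,s_N\}\cup(\R\setminus E)\big).
\]
Then $\psi\ge|S|/(4N+4)$ on a subset of $S$ of measure at least $|S|/2$. Since $\langle q,\psi z_0\rangle=0$, identity \eqref{dual} yields
\[
(u_q-\bar u,-\psi'z_0+\psi Az_0)_I=\int\psi\,(v,z_0)\,d\mu\ge\frac{\rho_0|S|^2}{16(N+1)}.
\]
As $|\psi'|\le1$ and $\psi\le T$, we get $\|u_q-\bar u\|_I\ge c/N$. The bound for the cost follows from \eqref{gap}.
\end{proof}

\subsection{The number of impulses in the finite element approximation}
We consider the scheme of \cite[Section 4]{GL} for $\beta=0$, on a uniform grid $s_m=m\tau$, $\tau=T/M$, which contains $t_1$ and $t_2$. Let $V_h\subset H^1_0(\Omega)$ be the space of linear elements on a quasi-uniform, shape regular mesh that resolves $\omega$, and write $\sigma=(\tau,h)$. Let $A_h$ be the Galerkin approximation of $A$. Let $P_h$ be the $L^2$-projection onto $V_h$, which is stable in $H^1_0(\Omega)$. Put
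\[
W:=(1+\tfrac\tau2A_h)^{-1},\quad R:=(1-\tfrac\tau2A_h)W,\quad f_m:=\int_Ie_mf\,dt,\quad u_{d,m}:=\frac1\tau\int_{s_{m-1}}^{s_m}u_d\,dt,
\]
where $e_m$ is the hat function at $s_m$. For $q=\sum_{s_m\in\bar I_c}q_m\delta_{s_m}$, the discrete state takes the value $u_m$ on $(s_{m-1},s_m]$, where
\[
u_1=WP_h(u_0+f_0),\qquad u_{m+1}=Ru_m+WP_h(f_m+q_m)\quad(1\le m<M),
\]
and $q_m=0$ for $s_m\notin\bar I_c$. The discrete optimal control $\bar q_\sigma$ minimizes the cost \eqref{P}, with this state in place of $u_q$, among such controls. Its adjoint state is given by
\[
\varphi_M=0,\qquad\varphi_{m-1}=R\varphi_m+\tau W(u_m-P_hu_{d,m}).
\]
The optimality conditions at the nodes $s_m\in\bar I_c$ are
\[
\|\chi_\omega\varphi_m\|\le\alpha,\qquad q_m=-\mu_m\alpha^{-1}\chi_\omega\varphi_m,\qquad\mu_m\ge0,\qquad\mu_m(\alpha-\|\chi_\omega\varphi_m\|)=0 .
\]
Let $N_\sigma$ be the number of nodes $s_m\in I_c$ with $q_m\ne0$.

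\begin{theorem}\label{T:disc}
Let $\beta=0$, $u_d\in H^1(I;L^2(\Omega))$, $u_0\in H^1_0(\Omega)$ and $f\in L^2(I;H^1(\Omega))$, and let the time steps be uniform. For small $h+\tau$ we have
\begin{equation}\label{count}
|\bar q_\sigma|(I_c)\le C(\tau N_\sigma)^{1/2},
\end{equation}
with $C$ independent of $h$ and $\tau$. If $|\bar q|(I_c)>0$, there is $c>0$ such that $N_\sigma\ge c/\tau$ for all sufficiently small $h+\tau$.
\end{theorem}
\begin{proof}
Let $u^0_m$ be the discrete state for $q=0$. Testing its equation, multiplied by $W^{-1}$, with $u^0_{m+1}-u^0_m$ gives
\[
\sum_{m=1}^{M-1}\|u^0_{m+1}-u^0_m\|^2+\tau\max_m\|\nabla u^0_m\|^2\le C\Big(\tau\|\nabla P_hu_0\|^2+\sum_{m=0}^{M-1}\|f_m\|^2\Big)\le C\tau .
\]
Set $y_m:=P_hu_{d,m}-u^0_m$ for $1\le m\le M$, $y_{M+1}:=0$, and $d_m:=y_{m+1}-y_m$. Then $\sum_{m<M}\|d_m\|^2\le C\tau$ and $\|d_M\|\le C$. Comparison with the zero control bounds $\sum_m\mu_m$ and $\tau\sum_m\|u_m-P_hu_{d,m}\|^2$. The same energy argument for the adjoint equation then gives $\max_m\|\varphi_m\|_{H^1}\le C$.

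Put $v_n:=\alpha^{-1}P_h\chi_\omega\varphi_n$. Solving both recursions and using $1-R^2=2\tau A_hW^2$, we obtain the analogue of \eqref{green},
\[
\varphi_m=-\tau\sum_{k=m+1}^MR^{k-m-1}Wy_k-\frac12\sum_n\mu_nA_h^{-1}\big(R^{|m-n|}-R^{2M-m-n}\big)v_n .
\]
Let $\mathsf K_j:=\tau A_hW^2R^{j-1}$ for $j\ge1$. Since $1-R=\tau A_hW$, it follows for $s_m\in I_c$ that
\begin{equation}\label{dsecond}
\begin{aligned}
\frac{\varphi_{m+1}-2\varphi_m+\varphi_{m-1}}\tau={}&\mu_mWv_m-\frac12\sum_{n\ne m}\mu_n\mathsf K_{|m-n|}v_n+\frac12\sum_n\mu_n\mathsf K_{2M-m-n}v_n\\
&+Wd_m-\sum_{j=1}^{M-m}\mathsf K_jd_{m+j}.
\end{aligned}
\end{equation}

In the sense of the spectral calculus of $A_h$, we have $|\mathsf K_j|\le\tau A_h$ and $|\mathsf K_j|=\frac12(1-R^2)|R|^{j-1}\le1/j$. Thus $|\mathsf K_j|\le j^{-1}\min\{j\tau A_h,1\}$. Likewise, $0\le1-W\le\min\{\tau A_h,1\}$. Estimate \eqref{split} with $\delta=\sqrt t$ and the stability of $P_h$ give
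\[
\|\min\{tA_h,1\}^{1/2}v_n\|\le Ct^{1/4}\qquad(t>0).
\]
Consequently,
\begin{equation}\label{dkernel}
|(\mathsf K_jv_m,v_n)|\le C\tau(j\tau)^{-1/2},\qquad\|\mathsf K_jv_m\|\le C\tau(j\tau)^{-3/4}.
\end{equation}

Now let $s_m\in I_c$ and $\mu_m>0$. Estimate \eqref{split} with $\delta=h$ gives $\|(1-P_h)\chi_\omega\varphi_m\|\le Ch^{1/2}$. Hence $\|v_m\|^2\ge1-Ch$ and, for small $h+\tau$,
\[
(Wv_m,v_m)\ge1-Ch-C\tau^{1/2}\ge\tfrac12 .
\]
The optimality conditions give $(v_m,\varphi_{m\pm1})\le\alpha=(v_m,\varphi_m)$. We test \eqref{dsecond} with $v_m$ and use \eqref{dkernel}. The terms containing $\mathsf K_{2M-m-n}$ or $d_M$ contribute $O(\tau)$, because $t_2<T$. This leads to
\begin{gather*}
\mu_m\le C\tau\sum_{n\ne m}|s_m-s_n|^{-1/2}\mu_n+Cb_m,\\
b_m:=\tau+\|d_m\|+\sum_{j=1}^{M-m-1}\tau(j\tau)^{-3/4}\|d_{m+j}\| .
\end{gather*}
Young's inequality gives $\sum_{s_m\in I_c}b_m^2\le C\tau$. For fixed $n$, the sum of $\tau|s_m-s_n|^{-1/2}$ over at most $N_\sigma$ indices $m\ne n$ is at most $4(\tau N_\sigma)^{1/2}$. Summing over the $N_\sigma$ active nodes and applying the Cauchy--Schwarz inequality to the terms $b_m$ proves \eqref{count}.

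Under the present assumptions, $\bar q_\sigma$ converges weakly-$*$ to $\bar q$ in $\M(\bar I_c;L^2(\omega))$ as $h+\tau\to0$ \cite[Theorem 5.7]{GL}. The variation on the open set $I_c$ is lower semicontinuous under this convergence, so $\liminf|\bar q_\sigma|(I_c)\ge|\bar q|(I_c)$. The last assertion now follows from \eqref{count}.
\end{proof}

\end{document}
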